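# The Cost of Two-Sided Censoring in Bayesian Dynamic Pricing with an Unknown Willingness-to-Pay Scale

Claude

*Autonomous unpublished manuscript*

---

A seller offers $q$ units to $T$ customers and learns about their willingness to pay (WTP) from purchase decisions alone. Chen (2014) expressed the resulting loss of informational value through a recursion that involves the optimal policy. We evaluate the total loss in closed form, up to an additive constant, when the unknown parameter is the WTP scale and its logarithm has a regular log-concave prior. For exponential WTP the result is uniform over all $q$ and $T$. With $\rho=\min\{q/T,1/e\}$, the loss is, up to that constant, the mean WTP times $\frac12(1-\rho-\rho\log^2\rho)\log(\rho T)+\log\log(1/\rho)$. For a class of smooth distributions with nondecreasing hazard rate, we obtain the corresponding formula when $q/T$ is bounded away from zero. Under the same conditions we evaluate left- and right-censoring separately, and we give a simple heuristic that is within an additive constant of the Bayes optimum.

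---

Key words: Dynamic pricing, censored observations, value of information, Bayesian dynamic programming, Fisher information.

## 1. Introduction

Suppose that you are selling the last few rooms of a hotel for a festival weekend. Each visitor to your website sees a rate and either books or leaves. A consultant offers to tell you, after each visit, the most that the visitor would have paid. How much is this service worth? Is it worth more with many rooms left or with few? If you could buy only half of it, would you rather hear about the visitors who booked or those who left?

Chen (2014) studied such a seller in a Bayesian model with limited inventory. A purchase is a right-censored observation of the customer's willingness to pay (WTP), and a refusal is a left-censored one. Theorem 1 of that paper writes the value lost to each kind of censoring as the integral of a nonnegative function $\Delta_t$. The identity is general, but $\Delta_t$ is defined through the optimal prices along every sample path. It therefore gives the sign of the loss and leaves its size open.

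In this paper we determine the size. We assume that the unknown parameter is a scale parameter, and that the WTP distribution and the prior satisfy the regularity and log-concavity conditions of §2. We make three contributions.

First, we evaluate the optimal revenue relative to full information, up to an additive constant, under two-sided, left, right, and no censoring. For exponential WTP the constant is uniform over all inventories $q$ and horizons $T$. For the other distributions in our class, which include the Weibull and gamma distributions with shape at least one, we require $q/T$ to be bounded away from zero.

Second, for exponential WTP we show how scarcity changes the loss. With ample stock, two-sided censoring costs $(\frac12-\frac1e)\log T+O(1)$ times the mean WTP. With a fixed stock it costs $\log\log T+O(1)$ times the mean WTP. Over long horizons, removing right-censoring is worth more than removing left-censoring when $q/T$ exceeds a threshold near $0.18$, and less when $q/T$ is below it.

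Third, under the conditions of the first result, we give a heuristic whose revenue is within an additive constant of the Bayes optimum. It requires the full-information solution and one scalar equation per period.

### 1.1 Literature Review

The closest work is Chen (2014), whose model we adopt. That paper orders the two-sided, right-censored and exact-observation systems, and evaluates heuristics numerically; see also Wu (2019). Chhabra et al. (2018) studied myopic Bayesian pricing under censoring with unlimited inventory. For the newsvendor problem, the effect of censoring was analyzed by Besbes and Muharremoglu (2013) and Besbes et al. (2022).

A second stream establishes regret rates. For well-separated parametric demand and unlimited inventory, Broder and Rusmevichientong (2012) showed that the optimal regret has order $\log T$. With capacity proportional to the horizon, Chen et al. (2021) came within a logarithmic factor of this order in a more general network model. Dai et al. (2026) compared purchase feedback with full feedback for nonparametric demand and unlimited supply. Rates cannot measure the cost of censoring in our model, because with proportional inventory all four systems have regret of the same order. To our knowledge, neither an expansion with bounded remainder nor its uniformity in $q$ was known for this problem. Our $\log\log T$ term has a different source from that of Kleinberg and Leighton (2003), who assume identical valuations and unlimited supply.

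Several of our tools come from earlier work. Writing regret as a sum of Bellman gaps is standard (e.g., Vera and Banerjee 2021). Our bound for arbitrary policies is a nonlinear variant of the van Trees inequality (Gill and Levit 1995), which Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014) applied to pricing. Exact logarithmic constants in adaptive control go back to Lai and Robbins (1979). Charging regret to information gain follows Russo and Van Roy (2016), and the relation between information gain and Fisher information is found in Efroimovich (1979) and Clarke and Barron (1990). We use the fluid bound and the exponential solution of Gallego and van Ryzin (1994). Our heuristic targets a sale probability, as run-out pricing does under known demand (Ekbatani 2026).

We formulate the problem in §2 and present the main theorem and the bounds behind it in §3. In §4 we specialize to exponential WTP, and §5 concludes. Proofs are in the Appendix.

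## 2. Problem Formulation

A seller has $q\ge1$ units and meets customers $n=1,\dots,T$ in order. Customer $n$ has WTP $X_n=Y_n/\theta$. The $Y_n$ are i.i.d. copies of a positive variable $Y$ with known density $f$ and survival function $\bar F$. The parameter $\theta$ has prior $\pi$.

The seller posts a price $p_n\in[0,\infty]$ and sells one unit if $X_n\ge p_n$. The price is a function of the history $\mathcal F_n$ before customer $n$; randomization does not help a Bayesian seller. We set $p_n=\infty$ once the stock is gone. Unsold units are worthless.

We consider four observation systems $s$:

- $\mathsf b$ (both sides censored): only the purchase decision is observed.
- $\mathsf l$ (left-censoring only): $X_n$ is also observed after a sale.
- $\mathsf r$ (right-censoring only): $X_n$ is also observed after a refusal.
- $\mathsf e$ (exact): $X_n$ is always observed.

Let $V_T^s(q)$ be the optimal expected revenue in system $s$. Let $V_T^{FI}(q)$ be the prior expectation of the optimal revenue when $\theta$ is known.

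In the unnormalized-prior notation of Chen (2014), Theorem 1 of that paper reads
$$V_t(q,F(p|\cdot)\pi)=\int_0^pV_t(q,f(x|\cdot)\pi)\,dx-\int_0^p\Delta_t(q,F(x|\cdot)\pi,f(x|\cdot)\pi)\,dx,$$
with a symmetric identity for right-censoring. Thus $V^{\mathsf b}$ solves the exact-observation recursion with two $\Delta$-integrals deducted in every period. The cumulative effect of these deductions is $V_T^{\mathsf e}-V_T^{\mathsf b}$, which we shall evaluate.

**Assumption 1.** *The hazard rate $h=f/\bar F$ is nondecreasing. The density $\varphi$ of $\log Y$ is positive, log-concave and $C^2$ on $\mathbb R$, and $|(\log\varphi)'(w)|+|(\log\varphi)''(w)|\le C(1+e^{Cw})$ for some $C>0$.*

**Assumption 2.** *The mean $\mu=\int\theta^{-1}\pi(\theta)d\theta$ is finite. Under the weighted prior $\theta^{-1}\pi(\theta)/\mu$, the variable $\eta=\log\theta$ has a positive, $C^1$, log-concave density with finite Fisher information.*

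The Fisher information of a density $g$ is $\int g'^2/g$. Assumption 1 covers the exponential and half-normal distributions, and the Weibull and gamma distributions with shape at least one. Assumption 2 covers lognormal priors and the gamma priors with shape $a>1$ used by Chen (2014). *From now on, expectations and posteriors refer to the weighted prior.*

It is convenient to describe prices by their sale probabilities. Let $r(\lambda)=\lambda\bar F^{-1}(\lambda)$. This function is strictly concave, with maximizer $\lambda_0\in(0,1)$. When $\theta=1$ is known, the value of $i\ge1$ units with $t$ customers left is
$$v_t(i)=v_{t-1}(i)+\max_{0\le\lambda\le1}\{r(\lambda)-\lambda\delta_{t-1}(i)\},\qquad \delta_t(i)=v_t(i)-v_t(i-1),\tag{1}$$
with $v_0(\cdot)=v_t(0)=0$. Let $\kappa(i,t)\in(0,\lambda_0]$ be the maximizer, and put $\kappa(0,t)=0$. By scaling, $V_T^{FI}(q)=\mu v_T(q)$.

For a given policy, let $S_n$ be the number of sales before customer $n$. The actual and target sale probabilities are
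$$\lambda_n=\bar F(\theta p_n),\qquad \kappa_n=\kappa(q-S_n,T-n+1).$$
Define
$$D(\lambda,\kappa)=r(\kappa)+r'(\kappa)(\lambda-\kappa)-r(\lambda)\ge0,\qquad d_n=D(\lambda_n,\kappa_n),$$
with $D(0,0)=0$.

**Lemma 1.** *In every system, a policy earns $V_T^{FI}(q)-\mu R$, where $R=\sum_{n=1}^TEd_n$.*

## 3. Dynamic Program Analysis

Define the planned sale rate, the planned sales, and a scarcity index by
$$\rho=\min\{q/T,\lambda_0\},\qquad N=\rho T,\qquad L=\log(1/\rho).$$
For a sale probability $\lambda$, let $u=\log\bar F^{-1}(\lambda)$. The Fisher information about $\eta$ in one observation is
$$J^{\mathsf b}(\lambda)=\frac{\varphi(u)^2}{\lambda(1-\lambda)},\qquad J^{\mathsf l}(\lambda)=\frac{\varphi(u)^2}{1-\lambda}+\int_u^\infty\frac{\varphi'^2}{\varphi},$$
$$J^{\mathsf r}(\lambda)=\frac{\varphi(u)^2}{\lambda}+\int_{-\infty}^u\frac{\varphi'^2}{\varphi},\qquad J^{\mathsf e}(\lambda)=\int_{-\infty}^{\infty}\frac{\varphi'^2}{\varphi},$$
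extended by continuity to $\lambda\in\{0,1\}$. The curvature of the loss in the logarithm of the price is $H(\lambda)=|r''(\lambda)|\varphi(u)^2$. Put $\Gamma^s=H(\rho)/J^s(\rho)$.

We work in one of two regimes:

- **(E)** $Y$ is standard exponential, and $q,T\ge1$ are arbitrary.
- **(G)** $Y$ is general, and $q\ge\epsilon T$ for a fixed $\epsilon>0$.

All results below are under Assumptions 1 and 2 and one of these regimes. The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on the prior, the law of $Y$ and, in regime (G), on $\epsilon$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. In regime (E) or (G), for every $s\in\{\mathsf b,\mathsf l,\mathsf r,\mathsf e\}$,*
$$\left|V_T^{FI}(q)-V_T^s(q)-\mu\Lambda^s\right|\le C,\qquad \Lambda^s=\frac{\Gamma^s}{2}\log N+\chi^s\log L,$$
*where $\chi^s=1$ if the regime is (E) and $s\in\{\mathsf b,\mathsf l\}$, and $\chi^s=0$ otherwise.*

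Subtracting two instances of the theorem gives the loss of informational value.

**Corollary 1.** *In regime (G),*
$$V_T^{\mathsf e}(q)-V_T^{\mathsf b}(q)=\frac{\mu H(\rho)}2\left(\frac1{J^{\mathsf b}(\rho)}-\frac1{J^{\mathsf e}(\rho)}\right)\log T+O(1).$$
*In regime (E), uniformly over all $q,T\ge1$,*
$$V_T^{\mathsf e}(q)-V_T^{\mathsf b}(q)=\mu\left[\frac{1-\rho-\rho L^2}{2}\log N+\log L\right]+O(1).$$

Theorem 1 follows from Lemma 1 and Propositions 1 and 2 below. Both propositions use the fact that, in the first half of the horizon, the target stays near $\rho$ as long as sales follow the plan.

**Lemma 2.** *For every policy and every $n\le T/2+1$, we have $\kappa_n\le C\rho$ and*
$$|\kappa_n-\rho|\le C\rho N^{-1/4}+C\,|S_n-(n-1)\rho|/T.$$
*In regime (E), moreover, $c\rho\le\kappa(q,T)\le\rho$.*

We now fix $s$ and drop it from the notation. Without an argument, $H$ and $J$ are evaluated at $\rho$. Let $\mathcal K=[\rho/2,\min\{2\rho,\lambda_0\}]$. Let $\sigma_n^2$ and $\Phi_n$ be the variance and the Fisher information of the posterior of $\eta$ given $\mathcal F_n$, and let $\bar d_n=E[d_n|\mathcal F_n]$.

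### 3.1 Value Function Upper Bounds

We begin with a loss that no price can avoid.

**Lemma 3.** *If $\kappa_n\in\mathcal K$, then for every price,*
$$\bar d_n\ge\frac{H(\kappa_n)}{2(\sqrt{\Phi_n}+CL)^2}.$$

Left-censoring causes a further loss before the first sale. The intuition is as follows. With exponential WTP, the sale probability is of order $\rho$ only if the price is correct to a relative precision of $1/L$. A seller who has seen only refusals must divide the available time among about $L$ price levels. This lowers the first sale price by about $\theta^{-1}\log L$.

**Lemma 4.** *Suppose that $\chi=1$. Let $\tau$ be the period of the first sale, with $\tau=T$ if there is none. There is a constant $c_0>0$ such that, for every policy,*
$$E\sum_{n\le\tau}d_n\ge\log L+c_0\,\rho E\tau-C.$$

**Proposition 1.** *Every policy has $R\ge\Lambda-C$.*

### 3.2 Value Function Lower Bounds

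For the opposite bound we analyze one policy. The *matching heuristic* posts the unique price $p_n$ for which
$$E[\bar F(\theta p_n)\mid\mathcal F_n]=\kappa_n.\tag{2}$$
The expectation is under the ordinary posterior reweighted by $1/\theta$. Let $\omega_n=\sigma_n^2-E[\sigma_{n+1}^2|\mathcal F_n]$ be the expected reduction in variance.

**Lemma 5.** *Under the matching heuristic, the following holds:*

*(a) We have $\bar d_n\le C$, and for $m\le n$,*
$$\sum_{j=m}^nEd_j\le\frac{C_0}2\log\left(E\sigma_m^2\cdot E\Phi_{n+1}\right),$$
*where $C_0$ is a constant that equals $1$ in regime (E).*

*(b) If $\kappa_n\in\mathcal K$, then, with $B=C\rho^{-4}$,*
$$\bar d_n\le\tfrac12H(\kappa_n)\sigma_n^2+C\min\{\sigma_n^3,1\},\tag{3}$$
$$\omega_n\ge c\rho\,\sigma_n^2\min\{\sigma_n^2,1\},\tag{4}$$
$$\omega_n\ge J(\kappa_n)\sigma_n^4/(1+B\sigma_n)^2.\tag{5}$$

*(c) In regime (E) with $s\in\{\mathsf r,\mathsf e\}$, we have $\bar d_n\le C\sqrt{\kappa_n}\,\sigma_n^2$ and $E\sigma_n^2\le C/n$ for all $n$.*

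Parts (a) and (c) control the beginning and the end of the horizon. Part (b) gives the exact coefficient in between.

**Proposition 2.** *The matching heuristic has $R\le\Lambda+C$.*

### 3.3 Heuristic Solution

The two propositions also give a performance guarantee.

**Corollary 2.** *In regime (E) or (G), and in each system $s$, the matching heuristic earns at least $V_T^s(q)-C$.*

The targets $\kappa(i,t)$ are computed once from (1). Each period then requires the root of the monotone equation (2), whose left side is a one-dimensional integral. No dynamic program over beliefs is solved.

## 4. Formulas for Exponential Willingness to Pay

In regime (E), $r(\lambda)=-\lambda\log\lambda$, $\lambda_0=1/e$, and $\mu$ is the prior mean WTP. With $y=\log(1/\lambda)$, direct integration gives
$$H(\lambda)=\lambda y^2,\quad J^{\mathsf b}(\lambda)=\frac{\lambda y^2}{1-\lambda},\quad J^{\mathsf l}(\lambda)=\lambda+\frac{\lambda y^2}{1-\lambda},\quad J^{\mathsf r}(\lambda)=1-\lambda,\quad J^{\mathsf e}(\lambda)=1.\tag{6}$$

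Table 1: The coefficients $\Gamma^s$ under exponential WTP

| System | $\Gamma^s$ | $\rho=1/e$ | $\rho=0.25$ | $\rho=0.1$ | $\rho=0.01$ |
|---|---|---|---|---|---|
| $\mathsf b$ | $1-\rho$ | 0.632 | 0.750 | 0.900 | 0.990 |
| $\mathsf l$ | $(1-\rho)L^2/(L^2+1-\rho)$ | 0.387 | 0.539 | 0.769 | 0.946 |
| $\mathsf r$ | $\rho L^2/(1-\rho)$ | 0.582 | 0.641 | 0.589 | 0.214 |
| $\mathsf e$ | $\rho L^2$ | 0.368 | 0.480 | 0.530 | 0.212 |

For $q\ge T/e$, Corollary 1 gives a loss of $\mu(\frac12-\frac1e)\log T+O(1)$. For fixed $q$, systems $\mathsf r$ and $\mathsf e$ stay within a constant of full information, while $\mathsf b$ and $\mathsf l$ lose $\mu\log\log T+O(1)$.

From a two-period example, Chen (2014) suggested that right-censoring is the more costly kind when stock is abundant. The next result confirms this for long horizons and locates the point where the comparison reverses.

**Corollary 3.** *The equation $(1-2\rho)(1-\rho)=\rho\log^2\rho$ has a unique root $\rho^*\approx0.18$ in $(0,1/e]$. In regime (E), let $T\to\infty$ with $q/T\to x\in[0,\infty]$. Then $V_T^{\mathsf l}(q)-V_T^{\mathsf r}(q)$ tends to $+\infty$ if $x>\rho^*$, and to $-\infty$ if $x<\rho^*$.*

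## 5. Extensions and Concluding Remarks

We have replaced a recursive description of the loss due to censoring by a formula with bounded error. This precision needs assumptions that the identity of Chen (2014) does not: a single unknown scale parameter, regularity, and log-concavity. We have not estimated the additive constant, so the guarantee does not rank heuristics on short horizons.

We leave two extensions open. One is a formula for non-exponential WTP as $q/T\to0$, where the tail of the distribution should matter. The other is a model with several unknown parameters, in which a single price no longer identifies demand.

## Appendix

We first record five facts. Throughout, $N\ge\lambda_0$ and $L\ge c$, and we write $\bar n=\lfloor T/2\rfloor$.

**(F1)** With $y=\bar F^{-1}(\lambda)$,
$$r'(\lambda)=y-\frac1{h(y)},\qquad -r''(\lambda)=\frac{1+h'/h^2}{f},\qquad -\lambda r''(\lambda)=\frac{2+f'/(fh)}{h}.$$
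The density $f$ is bounded, by $h(1)$ on $(0,1]$ and by $\sup\varphi$ on $[1,\infty)$. It is eventually decreasing because $\varphi$ is. Hence $-r''\ge c$, $r'(0+)=\infty$, and $\lambda|r''(\lambda)|\le C$ for $\lambda\le\lambda_1:=(1+\lambda_0)/2$. Also, $r$ is $C^3$ on $(0,1)$ and $r(0)=r(1)=0$.

**(F2)** We have $c\rho L^2\le J\le C$ and $\Gamma\le C$. For $\kappa\in\mathcal K$, both $\log(H(\kappa)/H)$ and $\log(J(\kappa)/J)$ are $O(|\kappa-\rho|/\rho)$. For all $\lambda\in[0,1]$,
$$J(\lambda)\le J\,(1+C|\lambda-\rho|/\rho).$$
In (G), these statements hold because $H$ and $J$ are positive and $C^1$ on $(0,1)$, and $J(\lambda)\le J^{\mathsf e}<\infty$. In (E), they follow from (6). There $\log H$ and $\log J$ are Lipschitz in $\log\lambda$ on $(0,1/e]$, the ratio $J(\lambda)/\lambda$ is nonincreasing on $(0,1]$, and $J(\lambda)\le CJ$ for $\lambda\le\rho$. When $\chi=1$, (6) also gives $J\le C\rho L^2$ and $0\le1-\Gamma\le C/L^2$.

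**(F3)** Let $D_0(\lambda,\kappa)=\lambda\log(\lambda/\kappa)-\lambda+\kappa$. In (E), $D=D_0$. In (G), $D\le C_0D_0$ for $\kappa\le\lambda_0$. For $\lambda\le\lambda_1$, this follows from $D=\int_\kappa^\lambda(\lambda-x)|r''(x)|dx$ and (F1). For $\lambda>\lambda_1$, we have $D\le C(1+\log(1/\kappa))\le CD_0$.

In addition, for every policy and $n\le\bar n$,
$$|\lambda_n-\kappa_n|\le C\left(\sqrt{\rho d_n}+d_n\right).\tag{7}$$
In (G), use $D\ge c(\lambda-\kappa)^2$. In (E), use $D_0\ge(\sqrt\lambda-\sqrt\kappa)^2$ and the bound $\kappa_n\le C\rho$ of Lemma 2, whose proof does not use (7).

**(F4)** Each likelihood factor is a translate of $\varphi$, of its distribution function, or of its survival function. All posteriors of $\eta$ are therefore log-concave. A log-concave variable $\xi$ with variance $\sigma^2$ has density at most $1/\sigma$ and satisfies $P(|\xi-E\xi|>x\sigma)\le e^{1-x}$ (Lovász and Vempala 2007, §5). In particular, $\log Ee^{b(\xi-E\xi)}\le Cb^2\sigma^2$ when $|b|\sigma\le1/2$.

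**(F5)** The posterior score is the prior score plus the scores of the observations. Each observation score has mean zero given $\eta$ and the past, so these terms are orthogonal. With $U_n=E\sum_{m\le n}|\lambda_m-\rho|$, (F2) gives
$$E\Phi_{n+1}=\Phi_1+\sum_{m\le n}EJ(\lambda_m)\le C+J\,(n+CU_n/\rho).\tag{8}$$

**Proof (Lemma 1)** Let $t=T-n+1$. Given $\theta$ and $\mathcal F_n$, the expected revenue in period $n$ is $r(\lambda_n)/\theta$. If stock remains, then $r'(\kappa_n)=\delta_{t-1}(q-S_n)$, and (1) gives
$$r(\lambda_n)+E[v_{t-1}(q-S_{n+1})\mid\theta,\mathcal F_n]=v_t(q-S_n)-d_n.$$
This also holds without stock. Sum over $n$, divide by $\theta$, and integrate against $\pi$. $\square$

**Proof (Lemma 2)** Let $r^*(\delta)=\max_\lambda\{r(\lambda)-\lambda\delta\}$, and set $\delta_t(0)=\infty$ and $r^*(\infty)=0$. By (1),
$$\delta_t(i)=\delta_{t-1}(i)+r^*(\delta_{t-1}(i))-r^*(\delta_{t-1}(i-1)).$$
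The slope of $r^*$ lies in $[-1,0]$, so the right side is nondecreasing in both $\delta_{t-1}(i)$ and $\delta_{t-1}(i-1)$. By induction, $\delta_t(i)$ is nonincreasing in $i$, and hence nondecreasing in $t$. Thus $\kappa(i,t)$ is nondecreasing in $i$ and nonincreasing in $t$.

Put $\rho(i,t)=\min\{i/t,\lambda_0\}$ and $\bar v_t(i)=t\,r(\rho(i,t))$. Jensen's inequality gives $v_t\le\bar v_t$. For $t=T-n+1\ge T/2$, considering the cases $q\le\lambda_0T$ and $q>\lambda_0T$ shows that
$$\rho(q-S_n,t)\le2\rho,\qquad|\rho(q-S_n,t)-\rho|\le2|S_n-(n-1)\rho|/T.\tag{9}$$

*Regime (G).* The bound $\kappa_n\le C\rho$ is trivial. If $q-S_n<\epsilon T/4$, then $S_n-(n-1)\rho\ge\epsilon T/4$, and the second bound is trivial too. By (9), it suffices to prove $|\kappa(i,t)-\rho(i,t)|\le Ct^{-1/4}$ for $i\ge\epsilon t/4$ and large $t$.

On $i\ge\epsilon t/8$, the fixed price with sale probability $\rho(i,t)$ sells at least $t\rho(i,t)-\sqrt t$ units on average. Hence $v_t(i)\ge\bar v_t(i)-C\sqrt t$. On the same range, $\partial_i\bar v_t=r'(\rho(i,t))$ has Lipschitz constant $C/t$. By concavity, $\delta_t(i)$ lies between the difference quotients of $v_t$ over $\lceil t^{3/4}\rceil$ units on either side of $i$. Therefore $|\delta_t(i)-r'(\rho(i,t))|\le Ct^{-1/4}$. The claim follows from $\delta_t(i)=r'(\kappa(i,t+1))$, $|r''|\ge c$, and $|\rho(i,t+1)-\rho(i,t)|\le1/t$.

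*Regime (E).* Here $\kappa(i,t)=e^{-1-\delta_{t-1}(i)}=v_t(i)-v_{t-1}(i)$, so
$$\kappa(i,t+1)=\kappa(i,t)\,e^{\kappa(i-1,t)-\kappa(i,t)}.\tag{10}$$
We have $\kappa(i,t)\le i/t$ by induction on $t$. Indeed, for $i\le t$, the monotonicity of $xe^{-x}$ on $[0,1]$ bounds the right side of (10) by $(i/t)e^{-1/t}\le i/(t+1)$. The case $i>t$ is trivial. Thus $\kappa(i,t)\le\rho(i,t)$.

For a lower bound, let $w_t(i)=\log\sum_{j\le i}(t/e)^j/j!$, the continuous-time solution of Gallego and van Ryzin (1994). Differentiation gives $\partial_tw_t(i)=r^*(w_t(i)-w_t(i-1))$. The function $w_t(i)$ is concave in $t$, because $w_t(i)-t/e$ is the logarithm of an Erlang survival function. Hence $w_{t+1}$ is at most the image of $w_t$ under the monotone operator in (1), and so $w_t\le v_t$. Keeping only the term $j=\lfloor t\rho(i,t)\rfloor$, and using $j!\le e\sqrt j\,(j/e)^j$ if $j\ge1$, we get
$$v_t(i)\ge\bar v_t(i)-2-\tfrac12\log i\qquad(i\ge1).$$

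Let $N'=t\rho(i,t)\ge1/e$. Replacing $i$ by $\lceil N'\rceil$ leaves $\rho(i,t)$ unchanged and does not increase $\kappa(i,t)$, so assume $i\le N'+1$. For $x\ge t$ we have $\partial_x\bar v_x(i)=\rho(i,x)\ge N'/x$. For every integer $\ell\ge1$, it follows that
$$\ell\,\kappa(i,t)\ge v_{t+\ell}(i)-v_t(i)\ge N'\log(1+\ell/t)-2-\tfrac12\log(N'+1).$$
Taking $\ell$ to be a large constant multiple of $t$ gives $\kappa(i,t)\ge c\rho(i,t)$. Taking $\ell=\lceil tN'^{-1/4}\rceil$ and using $\log(1+x)\ge x-x^2/2$ gives
$$0\le\rho(i,t)-\kappa(i,t)\le C\rho(i,t)^{3/4}t^{-1/4}.$$
This also holds for $i=0$. Together with (9), these bounds prove the lemma. $\square$

In the proof of Lemma 3, and in the one-period estimates of Lemma 5, we condition on $\mathcal F_n$ and drop the index $n$. Let $y=\bar F^{-1}(\kappa)$ and $z=\eta+\log(p/y)$. The sale probability is then $\lambda(z)=\bar F(ye^z)$, and $\lambda(0)=\kappa$.

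In (G), uniformly over $\kappa\in\mathcal K$, the loss $d$ is bounded and
$$d=\tfrac12H(\kappa)z^2+O(|z|^3).\tag{11}$$
In (E), we have $y\ge1$, $H(\kappa)=\kappa y^2$, and
$$d=\kappa\,\psi(y(e^z-1)),\qquad\psi(x)=\int_0^xte^{-t}dt.\tag{12}$$

**Proof (Lemma 3)** Let $g_A(z)=\operatorname{sign}(z)(1-e^{-A|z|})/A$. Then $g_A'=1-A|g_A|$, and $|g_A|$ is nonincreasing in $A$. We claim that
$$d\ge\tfrac12H(\kappa)g_A(z)^2\quad\text{for all }z,\text{ for some }A\le CL.\tag{13}$$

In (E), take $A=y\le L+\log2$. For $z\ge0$, use $\psi(x)\ge\frac12(1-e^{-x})^2$ and $e^z-1\ge z$. For $z<0$, use $\psi(x)\ge x^2/2$ for $x\le 0$, and $|g_1|\ge|g_y|$.

In (G), take $A$ to be a large constant. For $A|z|\le2$ we have $g_A^2\le z^2(1-cA|z|)$, so (11) gives (13). For $A|z|>2$, the monotonicity of $d$ on each side of zero and (11) give $d\ge\frac12H(\kappa)A^{-2}$, which again implies (13).

Integration by parts and the Cauchy–Schwarz inequality give
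$$1-A\sqrt{Eg_A^2}\le Eg_A'\le\sqrt{\Phi\,Eg_A^2}.$$
Hence $Eg_A^2\ge(\sqrt\Phi+A)^{-2}$, which proves the lemma for $0<p<\infty$. For $p\in\{0,\infty\}$, let $z\to\mp\infty$ in (13). $\square$

**Proof (Lemma 4)** Before the first sale the seller observes only refusals. The prices on this path form a deterministic sequence $p_n$, and the targets are $k_n=\kappa(q,T-n+1)$. By Lemma 2 and its proof, $k_1\le\rho$, $k_n\ge c\rho$, and $k_T=1/e$.

Let $K_n=\sum_{m\le n}k_m$. By (10), $\log(1/k_n)+K_n$ is nondecreasing in $n$, so it is at least $L$. In particular, $K_T\ge L-1$. Put $b_n=Le^{-K_n/2}$ and $x_n=-\log(k_nb_n)$. Since $\log(1/k_n)\ge1$,
$$x_n\ge(L+1)/2-\log L\ge cL.$$

With $x=\theta p_n$ and $\lambda=e^{-x}$, we have the identity
$$D(\lambda,k_n)=\lambda(\log b_n-1)+k_n-k_nb_n(x-x_n)e^{-(x-x_n)}.$$
The prior density of $\eta$ is bounded, so that of $x$ is at most $C/L$ on $[x_n,\infty)$. The positive part of the subtracted term therefore has prior expectation at most $Ck_ne^{-K_n/2}$. It vanishes if $p_n\in\{0,\infty\}$. Moreover, $\sum_nk_ne^{-K_n/2}\le2$.

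Multiply the identity by the indicator of no sale before $n$, take expectations, and sum. This gives
$$E\sum_{n\le\tau}d_n\ge E[\log L-1-K_\tau/2;\ \text{a sale occurs}]+EK_\tau-C.$$
If no sale occurs, then $K_\tau/2\ge(L-1)/2\ge\log L-1$. The right side is thus at least $\log L+\frac12EK_\tau-C$. Finally, $K_\tau\ge c\rho\tau$. $\square$

**Proof (Proposition 1)** Let $\tau$ be as in Lemma 4 if $\chi=1$, and let $\tau=0$ otherwise. Define
$$Z_n=c_0\rho E\tau+E\sum_{\tau<m\le n}d_m\ge0.$$
Then $R\ge\chi\log L+Z_{\bar n}-C$. It suffices to show that $Z_{\bar n}\ge\frac\Gamma2\log N-C$.

Consider $n$ with $1/\rho\le n\le\bar n$, and put $\nu=n\rho\in[1,N]$. We claim that
$$Z_n\le\Gamma\log\nu\quad\Longrightarrow\quad Z_n-Z_{n-1}\ge\frac{\Gamma}{2n}\left(1-C\nu^{-1/4}\right).\tag{14}$$
Assume the left side. Up to $\tau$, use $E\sum_{m\le\tau}\lambda_m\le1$ and $\kappa_m\le C\rho$. After $\tau$, use (7) and the Cauchy–Schwarz inequality. This gives
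$$E\sum_{m\le n}|\lambda_m-\kappa_m|\le C\left(1+Z_n+\sqrt{\nu Z_n}\right)\le C\nu^{3/4}.$$

Given $\theta$, the process $S_m-\sum_{j<m}\lambda_j$ is a martingale. Its unconditional second moment is at most $N+U_{m-1}$. Hence $E|S_m-(m-1)\rho|\le C(\sqrt N+U_{m-1})$, and Lemma 2 gives
$$E|\kappa_m-\rho|\le C\rho N^{-1/4}+CU_{m-1}/T.$$
Therefore $U_m\le C\nu^{3/4}+(C/T)\sum_{j<m}U_j$ for $m\le n$. Gronwall's inequality yields
$$U_n\le C\nu^{3/4},\qquad E|\kappa_n-\rho|\le C\rho\nu^{-1/4}.$$

Let $G=\{\tau<n,\ |\kappa_n-\rho|\le\rho/2\}\in\mathcal F_n$. Markov's inequality gives $P(G^c)\le C\nu^{-1/4}$. By (F2),
$$E\left[\sqrt{H(\kappa_n)};G\right]\ge\sqrt H\,(1-C\nu^{-1/4}).$$
By (8) and the bound $1+L^2\le CJ/\rho=CnJ/\nu$,
$$E\left(\sqrt{\Phi_n}+CL\right)^2\le nJ\,(1+C\nu^{-1/4}).$$
Lemma 3 and the Cauchy–Schwarz inequality now give
$$Z_n-Z_{n-1}\ge E[\bar d_n;G]\ge\frac{\left(E[\sqrt{H(\kappa_n)};G]\right)^2}{2E(\sqrt{\Phi_n}+CL)^2},$$
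which proves (14).

Let $n_1=\lceil1/\rho\rceil$. If $\bar n\le n_1$, then $N\le C$ and we are done. Otherwise, let $n^*$ be the last $n\in[n_1,\bar n]$ with $Z_n>\Gamma\log(n\rho)$, or $n^*=n_1$ if there is none. In either case $Z_{n^*}\ge\frac\Gamma2\log(n^*\rho)-C$. Sum (14) over $n^*<n\le\bar n$ and use $\sum_{n\ge n_1}n^{-1}(n\rho)^{-1/4}\le C$. This gives $Z_{\bar n}\ge\frac\Gamma2\log N-C$. $\square$

**Proof (Lemma 5)** *(a)* By (2), $ED_0(\lambda,\kappa)\le\kappa\log(1/\kappa)$. Hence $\bar d\le C$ by (F3). Also by (2), the mutual information between $\eta$ and the purchase indicator equals
$$E\left[D_0(\lambda,\kappa)+D_0(1-\lambda,1-\kappa)\right]\ge\bar d/C_0.$$
Every system reveals this indicator. By the chain rule, $\sum_{j=m}^nEd_j$ is at most $C_0$ times the expected fall in posterior entropy from $\mathcal F_m$ to $\mathcal F_{n+1}$. A density with variance $\sigma^2$ and Fisher information $\Phi$ has entropy at most $\frac12\log(2\pi e\sigma^2)$ and at least $\frac12\log(2\pi e/\Phi)$ (Stam 1959). Jensen's inequality completes the argument.

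*(b), inequality (3).* Suppose first that $y\sigma\le c$, with $c$ small. We show that $|Ez|\le Cy\sigma^2$.

In (E), equation (2) reads $E\exp(-y(e^z-1))=1$. Jensen's inequality gives $Ee^z\ge1$, and $e^z-1\ge z$ gives $Ee^{-yz}\ge1$. By (F4), these imply $-C\sigma^2\le Ez\le Cy\sigma^2$.

In (G), the function $\lambda(\cdot)$ is Lipschitz and decreasing, with $\lambda'(0)\le-c$ and $|\lambda(z)-\kappa-\lambda'(0)z|\le Cz^2$. From $E\lambda(z)=\kappa$ we get $|\lambda(Ez)-\kappa|\le C\sigma$, and so $|Ez|\le C\sigma$. The Taylor bound then gives $|Ez|\le CEz^2\le C\sigma^2$. Here $y$ is bounded above and below.

By (F4), it follows that for any fixed $C'$ and sufficiently small $c$,
$$Ez^2\le\sigma^2(1+Cy^2\sigma^2),\qquad E|z|^je^{C'y|z|}\le C\sigma^j\quad(1\le j\le4).\tag{15}$$

In (G), (3) follows from (11) and (15) when $y\sigma\le c$, and from $\bar d\le C$ otherwise.

In (E), (12) and $\psi(x)\le\frac12x^2e^{\max\{-x,0\}}$ give $d\le\frac12H(\kappa)z^2e^{3y|z|}$. Thus $\bar d\le\frac12H(\kappa)\sigma^2(1+Cy\sigma)$ when $y\sigma\le c$. Otherwise we use $\bar d\le\kappa y$ from part (a). For every $\kappa\in(0,1/e]$ we obtain
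$$\bar d\le\tfrac12\kappa y^2\sigma^2+C\kappa y^4\min\{\sigma^3,1\}.\tag{16}$$
Since $\kappa y^4\le C\sqrt\kappa$, this proves (3).

*Inequality (4).* The quantity $\omega$ is the variance of the updated posterior mean. For every square-integrable function $\zeta$ of the observation, it follows that
$$\omega\ge\operatorname{Cov}(\eta,\zeta)^2/\operatorname{Var}\zeta.\tag{17}$$
Take $\zeta$ to be the purchase indicator. Then $\operatorname{Var}\zeta\le\kappa$, and (2) gives $|\operatorname{Cov}(\eta,\zeta)|=E[|z|\,|\lambda(z)-\kappa|]$.

We have $|\lambda(z)-\kappa|\ge c\kappa\min\{|z|,1\}$. In (G) this holds by compactness and monotonicity. In (E) it holds for every $\kappa\le1/e$, because $y\ge1$. By (F4), $P(|z|\ge\sigma/4)\ge1/2$. Hence
$$\omega\ge c\kappa\sigma^2\min\{\sigma^2,1\},\tag{18}$$
which gives (4).

*Inequality (5).* Given $z$, the variable $w=\log(Xy/p)$ has density $\varphi(w+z)$. Let $\zeta(w)$ be the score of the observation at $z=0$. It equals $\varphi'(w)/\varphi(w)$ if $X$ is revealed, $-\varphi(\log y)/\kappa$ if $X$ is right-censored, and $\varphi(\log y)/(1-\kappa)$ if $X$ is left-censored.

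Put $\Xi_j(z)=\int\zeta(w)^j\varphi(w+z)dw$. Then $\Xi_1(0)=0$ and $\Xi_1'(0)=\Xi_2(0)=J(\kappa)$. By Assumption 1,
$$|\zeta(w)|\le C\rho^{-1}(1+e^{Cw}),\qquad|\varphi'(w)|+|\varphi''(w)|\le C(1+e^{Cw})\varphi(w).$$
The nondecreasing hazard rate gives $Y$ moments of all positive orders. Therefore $|\Xi_1''(z)|+|\Xi_2'(z)|\le C\rho^{-2}e^{C|z|}$. For $\sigma\le c\rho^3$, (15) applies and gives
$$\operatorname{Cov}(\eta,\zeta)=J(\kappa)\sigma^2+O(\rho^{-2}\sigma^3),\qquad\operatorname{Var}\zeta\le E\Xi_2(z)\le J(\kappa)+C\rho^{-2}\sigma.$$
Since $J(\kappa)\ge c\rho$, (17) yields $\omega\ge J(\kappa)\sigma^4(1-C\rho^{-3}\sigma)$. This implies (5) for $\sigma\le c\rho^3$.

For $\sigma>c\rho^3$, (4) gives $\omega\ge c\rho^7\sigma^2$, while the right side of (5) is at most $C\sigma^2/B^2$. So (5) holds if the constant in $B$ is large enough.

*(c)* The first bound follows from (16). For the second, let $p'\le p$ be the price with posterior sale probability $1/e$. Systems $\mathsf r$ and $\mathsf e$ reveal whether $X\ge p'$, even when $p=\infty$. The proof of (18), applied to this indicator, gives $\omega\ge c\sigma^4/(1+\sigma^2)$. Take unconditional expectations. Jensen's inequality and $E\sigma_n^2\le\sigma_1^2$ give $E\sigma_{n+1}^2\le E\sigma_n^2-c(E\sigma_n^2)^2$. Hence $E\sigma_n^2\le C/n$. $\square$

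**Proof (Proposition 2)** Write $R_n=\sum_{m\le n}Ed_m$. Let $n_0=\lceil C_1\rho^{-20}\rceil$, where $C_1\ge1$ is a large constant.

*Step 1: The initial periods.* We have $E\sum_{m\le n}\lambda_m\le Cn\rho$ for all $n\le T$. For $n\le\bar n$ this follows from (2) and Lemma 2. For $n>\bar n$ it holds because total sales are at most $\min\{q,T\}\le CN$. By (8) and Lemma 5(a),
$$E\Phi_{n+1}\le C(1+nJ),\qquad R_n\le\tfrac{C_0}2\log(1+nJ)+C.\tag{19}$$
We distinguish three cases.

- In (G), $n_0$ is bounded, so $R_n\le C$ for $n\le2n_0+1$.
- In (E) with $s\in\{\mathsf r,\mathsf e\}$, Lemmas 2 and 5(c) give $R_n\le C\sqrt\rho\,(1+\log n_0)\le C$ for $n\le\min\{n_0,\bar n\}$. Lemma 5(a), Lemma 5(c) and (19) also give $R_T-R_{\bar n}\le C$.
- If $\chi=1$, let $n\le2n_0+1$ with $n\rho\ge1/e$. By (19) and (F2), $R_n\le\frac12\log(n\rho)+\log L+C$. Since $1-\Gamma\le C/L^2$ and $\log(n\rho)\le CL$, we may replace $\frac12$ by $\frac\Gamma2$.

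These bounds prove the proposition when $\bar n\le n_0$. Assume from now on that $\bar n>n_0$. In all three cases,
$$R_{n_0}\le\tfrac\Gamma2\log(n_0\rho)+\chi\log L+C.\tag{20}$$

*Step 2: The target stays near $\rho$.* By (2), $M_n=S_n-\sum_{m<n}\kappa_m$ is a martingale with increments bounded by one. Lemma 2 and Gronwall's inequality give
$$\max_{n\le\bar n+1}|\kappa_n-\rho|\le C\left(T^{-1/4}+\max_n|M_n|/T\right).$$
By the maximal Azuma inequality, $P(\max_n|M_n|>T^{3/4})\le2e^{-\sqrt T/2}$. Also, $T^{-1/4}\le\rho T^{-1/5}$ because $T\ge\rho^{-20}$. For $n\le\bar n+1$, the decreasing events
$$G_n=\{|\kappa_m-\rho|\le C\rho T^{-1/5}\text{ for all }m\le n\}\in\mathcal F_n$$
therefore satisfy $P(G_n^c)\le2e^{-\sqrt T/2}$. Since $T\ge C_1$ is large, on $G_n$ we have $\kappa_n\in\mathcal K$ and, by (F2),
$$H(\kappa_n)\le H(1+CT^{-1/5}),\qquad J(\kappa_n)\ge J':=J(1-CT^{-1/5})\ge J/2.$$

*Step 3: The posterior variance.* Let $\beta_n=E[\sigma_n^2;G_n]$. By (5) and the Cauchy–Schwarz inequality,
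$$\beta_{n+1}\le\beta_n-\frac{J'\beta_n^2}{(1+B\sqrt{\beta_n})^2},\qquad\text{so}\qquad\frac1{\beta_{n+1}}-\frac1{\beta_n}\ge\frac{J'}{(1+B\sqrt{\beta_n})^2}.$$
Using $\beta_n\le\sigma_1^2$ and $J'\ge c\rho$, we first get $\beta_n\le C\rho^{-9}/n$. Substitute this back and use $(1+x)^{-2}\ge1-2x$. The result is $1/\beta_n\ge J'(n-C\rho^{-9}\sqrt n)$. The constants here do not depend on $C_1$, so for $C_1$ large,
$$\beta_n\le\frac{1+\sqrt{n_0/n}}{J'n},\qquad n_0\le n\le\bar n+1.\tag{21}$$

*Step 4: The middle periods.* On $G_n$, Jensen's inequality and (4) give
$$\sigma_n-E[\sigma_{n+1}|\mathcal F_n]\ge\frac{\omega_n}{2\sigma_n}\ge c\rho\min\{\sigma_n^3,1\}.$$
Telescoping $E[\sigma_n;G_n]$ and using (21), we obtain
$$\sum_{n=n_0}^{\bar n}E[\min\{\sigma_n^3,1\};G_n]\le C\rho^{-1}\sqrt{\beta_{n_0}}\le C.$$
Now use (3) on $G_n$, and $\bar d_n\le C$ on its complement. By (21),
$$R_{\bar n}-R_{n_0}\le\frac\Gamma2(1+CT^{-1/5})\sum_{n=n_0+1}^{\bar n}\frac{1+\sqrt{n_0/n}}{n}+C\le\frac\Gamma2\log\frac T{n_0}+C.\tag{22}$$

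*Step 5: The second half.* We have $E\sigma_n^4\le E(\eta-E\eta)^4\le C$. Hence
$$E\sigma_{\bar n+1}^2\le\beta_{\bar n+1}+Ce^{-\sqrt T/4}\le C/(TJ).$$
Since $TJ\ge c$, Lemma 5(a) and (19) give $R_T-R_{\bar n}\le C$. Adding (20) and (22) yields $R\le\frac\Gamma2\log N+\chi\log L+C$. $\square$

**Proof (Theorem 1 and Corollaries 1 and 2)** By Lemma 1, $V_T^{FI}(q)-V_T^s(q)=\mu\inf R$, where the infimum is over the policies of system $s$. Propositions 1 and 2 place both this infimum and the value of $R$ under the matching heuristic within $C$ of $\Lambda^s$. This proves Theorem 1 and Corollary 2. Corollary 1 follows by subtraction, using $\log N=\log T+O(1)$ in (G) and (6) in (E). $\square$

**Proof (Corollary 3)** By (6),
$$J^{\mathsf l}(\rho)-J^{\mathsf r}(\rho)=2e^{-L}+\frac{L^2}{e^L-1}-1.$$
This vanishes exactly when the stated equation holds. It is positive at $L=1$ and tends to $-1$ as $L\to\infty$. For $L\ge1$, its derivative in $L$ is
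$$-2e^{-L}+\frac{L(2-L)e^L-2L}{(e^L-1)^2}\le-2e^{-L}+\frac{e^L-2}{(e^L-1)^2}<0.$$
So there is a unique root, at $L\approx1.73$, and $\Gamma^{\mathsf r}-\Gamma^{\mathsf l}$ has the sign of $\rho-\rho^*$. By Theorem 1,
$$V_T^{\mathsf l}(q)-V_T^{\mathsf r}(q)=\mu\left[\tfrac12(\Gamma^{\mathsf r}-\Gamma^{\mathsf l})\log N-\log L\right]+O(1).$$
If $x>0$, then $L$ is bounded and $N\to\infty$, which gives the claim. If $x=0$, the first term in the bracket is eventually nonpositive and $L\to\infty$. $\square$
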